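# A SUBSPACE ESTIMATOR FOR A FIXED NUMBER OF WEAK SOURCES, WITH OPTIMAL RATE IN WHITE GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper addresses the estimation of a quadratic form of the signal subspace projector, such as the MUSIC localization function, from $N$ snapshots on $M$ sensors. The dimensions are comparable, the number $K$ of sources is fixed, and the signal eigenvalues $\lambda_1,\ldots,\lambda_K$ are bounded. The spike MUSIC estimator needs every $\lambda_k$ to exceed a fixed threshold. We remove this condition and give an estimator whose error is of order $N^{-1/2}(\lambda_1\cdots\lambda_K)^{-2}$. The bound holds in white Gaussian noise. It also holds for centered independent noise samples with unknown distributions and bounded variances, if the signal is sufficiently spread over sensors and snapshots. In white Gaussian noise, a matching minimax lower bound is proved for unstructured signal matrices, so that the consistency threshold for comparable eigenvalues is $N^{-1/(4K)}$. For nondegenerate weak signals in this noise, with $K$ and the noise power known, a second estimator is shown to attain the smallest possible asymptotic variance.

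***Index Terms***— DoA, MUSIC, Random matrices, Weak sources, Minimax estimation

## 1. INTRODUCTION

The MUSIC algorithm locates sources by evaluating the squared norm $\eta$ of the projection of a candidate steering vector on the signal subspace. When the number of sensors $M$ is comparable to the number of snapshots $N$, the empirical version of $\eta$ is biased. Mestre and Lagunas [1] corrected this bias for random signals, and [2] did so for deterministic ones. For a fixed number $K$ of sources in white Gaussian noise of power $\sigma^2$, Vallet et al. [3, Th. 4] obtained a simpler consistent estimator, valid under the separation condition $\lambda_K>\sigma^2\sqrt c$. Here $\lambda_K$ is the smallest signal eigenvalue and $c=M/N$. Its fluctuations were studied in [4], [5], and the method was extended to temporally correlated noise in [6] and to impulsive noise in [7]. Recently, Bao et al. [8] estimated bilinear forms of spike projectors under an unknown variance profile, for noise with all moments finite. All these estimators rely on sample eigenvalues that separate from those of the noise. It is known that the other sample eigenvectors also carry information on the signal [9], [10], but these works do not determine how accurately $\eta$ can be estimated.

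We determine this accuracy for fixed $K$ and bounded eigenvalues. In white Gaussian noise, the separation condition of [3, Th. 4] can be replaced by

$$N(\lambda_1\cdots\lambda_K)^4\to\infty, \tag{1}$$

and this condition is necessary for uniform consistency over unstructured signal matrices. In particular, the rate $N^{-1/2}$ is available at any fixed positive signal strength, and the eigenvalues may even vanish polynomially fast. When the signal is sufficiently spread, the same rate holds for centered independent noise samples with only a bound on their variances. We also find the optimal asymptotic variance in the Gaussian model, when the eigenvalues are distinct and vanish at a common rate, and the tested vector is in generic position.

Several ingredients come from earlier work. Estimating a quadratic form through unbiased estimates of moments is the approach of Kong and Valiant [11] in regression. Random splitting and diagonal deletion are standard remedies for unequal noise variances, see [8], [12]. The mass of an atom is classically read from the Christoffel function, whose regularized form appears in [13], and the role of $2K$ moments is familiar from mixture models [14]. The bidiagonal reduction of Gaussian matrices is taken from [15]. Lanczos coefficients of spiked models are used in [16] to count separated spikes.

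Section 2 sets the model. Section 3 develops the tools, the main one being an approximation of the joint law of all the bidiagonal coefficients of the data. The estimators and the lower bounds are given in section 4 and discussed in section 5.

## 2. MODEL AND PROBLEM STATEMENT

The snapshots are $\mathbf y_n=\mathbf A\mathbf s_n+\mathbf x_n$, $n\le N$, where $\mathbf A=[\mathbf a(\theta_1),\ldots,\mathbf a(\theta_K)]$ and the signals $\mathbf s_n$ are deterministic. After division by $\sqrt N$, they form the $M\times N$ matrix

$$\mathbf\Sigma=\mathbf B+\mathbf W,\qquad \mathbf W=N^{-1/2}[x_{i,n}].$$

Except in corollary 1, $\mathbf B$ is an arbitrary deterministic matrix of rank $K$. The nonzero eigenvalues of $\mathbf R=\mathbf B\mathbf B^H$ are $\lambda_1\ge\cdots\ge\lambda_K$, with orthonormal eigenvectors $\mathbf U=[\mathbf u_1,\ldots,\mathbf u_K]$. Given a deterministic unit vector $\mathbf b$, we wish to estimate

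$$\eta=\mathbf b^H\mathbf U\mathbf U^H\mathbf b .$$

Throughout, $K$ is fixed, $\lambda_1\le L$ and $c=M/N\in[c_*,1]$, for constants $L,c_*>0$. The matrix $\mathbf B$ and the vector $\mathbf b$ may depend on $N$. We use two noise models.

**(G)** The $x_{i,n}$ are i.i.d. circular complex Gaussian with variance $\sigma^2$.

**(I$_p$)** The $x_{i,n}$ are independent and centered, with $\mathbb E|x_{i,n}|^p\le\sigma^p$ for a given $p\ge2$. Their laws are unknown and may all differ.

With $\mathbf e_n$ the canonical basis vectors, we set

$$\Delta=\lambda_1\cdots\lambda_K,\qquad \kappa=\max_i\mathbf R_{ii}+\Big(\sum_n\|\mathbf B\mathbf e_n\|^4\Big)^{1/2}.$$

The quantity $\kappa$ is small when the signal is spread. If the entries of the steering vectors have modulus $M^{-1/2}$ and $N^{-1}\sum_n\|\mathbf s_n\|^4$ is bounded, then $\kappa=O(N^{-1/2})$.

**Remark 1.** *Some spreading is needed under (I$_p$). If two sensors record independent random signs, either record may be the signal and the other one the noise. For $\mathbf b=\mathbf e_1$, these two explanations give $\eta=1$ and $\eta=0$.*

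We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. KL and TV stand for the Kullback-Leibler divergence and the total variation distance. Constants $C$ depend only on $K,L,c_*,\sigma,p$ and the integer $J$ introduced below.

## 3. MOMENTS AND BIDIAGONAL FORM OF LARGE RANDOM MATRICES

We start from the probability measure

$$\nu=(1-\eta)\delta_0+\sum_{k=1}^K|\mathbf b^H\mathbf u_k|^2\delta_{\lambda_k},$$

whose moments are $m_j=\mathbf b^H\mathbf R^j\mathbf b$. Fix an integer $J\ge K$. Independently of the data, give the snapshots i.i.d. uniform labels in $\{1,\ldots,2J\}$. Let $\mathbf D_l$ be the diagonal $N\times N$ matrix selecting label $l$, and let $\mathrm{off}(\cdot)$ set the diagonal of a matrix to zero. Define $\hat m_0=1$ and

$$\mathbf G_l=2J\,\mathrm{off}(\mathbf\Sigma\mathbf D_l\mathbf\Sigma^H),\qquad \hat m_j=\mathrm{Re}\ \mathbf b^H\mathbf G_1\cdots\mathbf G_j\mathbf b,\quad 1\le j\le2J .$$

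**Lemma 1.** *Under (I$_p$), $\|\hat m_j-m_j\|_p\le C(N^{-1/2}+\kappa)$ for $j\le 2J$.*

*Proof.* By Burkholder's inequality [17] and Minkowski's inequality, martingale differences $X_i$ with values in a Hilbert space satisfy

$$\Big\|\sum_iX_i\Big\|_p^2\le(p-1)^2\sum_i\|X_i\|_p^2. \tag{2}$$

We first condition on the labels. The $\mathbf G_l$ are then independent. With $\mathbf R_l=2J\,\mathbf B\mathbf D_l\mathbf B^H$, we have $\mathbf G_l=\mathrm{off}(\mathbf R_l)+\mathbf Z_l$, where

$$\mathbf Z_l=2J\,\mathrm{off}(\mathbf W\mathbf D_l\mathbf B^H+\mathbf B\mathbf D_l\mathbf W^H+\mathbf W\mathbf D_l\mathbf W^H).$$

Let $\mathbf x,\mathbf y$ be deterministic unit vectors. In $\mathbf x^H\mathrm{off}(\mathbf W\mathbf D_l\mathbf B^H)\mathbf y$, the coefficient of $W_{in}$ is either zero or $\bar x_i((\mathbf B^H\mathbf y)_n-\bar B_{in}y_i)$. The squared moduli of these coefficients sum to at most $4L$. By (2), this term has $L^p$ norm at most $CN^{-1/2}$, and so does the second one.

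The third term is the sum of $\bar x_iy_kW_{in}\bar W_{kn}$ over $i\ne k$ and the selected $n$. Its part $k<i$ is a sum of the martingale differences $\bar x_iW_{in}\sum_{k<i}y_k\bar W_{kn}$, ordered lexicographically in $(n,i)$. By independence and (2), each has $L^p$ norm at most $C|x_i|/N$. The part $k>i$ is symmetric. Applying (2) once more, we get

$$\|\mathbf x^H\mathbf Z_l\mathbf y\|_p\le CN^{-1/2}. \tag{3}$$

Hence $\|\mathbf Z_l\mathbf y\|_p^2\le\sum_i\|\mathbf e_i^H\mathbf Z_l\mathbf y\|_p^2\le C$, and $\|\mathbf G_l\mathbf y\|_p\le C$. By independence, $\|\mathbf G_{l-1}\cdots\mathbf G_1\mathbf b\|_p\le C$. Now

$$\mathbf b^H(\mathbf G_1\cdots\mathbf G_j-\mathbf R^j)\mathbf b=\sum_{l=1}^j(\mathbf G_{l-1}\cdots\mathbf G_1\mathbf b)^H(\mathbf G_l-\mathbf R)\mathbf R^{j-l}\mathbf b .$$

We apply (3) to the $l$-th term, given $\mathbf G_1,\ldots,\mathbf G_{l-1}$. Conditionally on the labels, the sum has $L^p$ norm at most $C(N^{-1/2}+\sum_l\|\mathrm{off}(\mathbf R_l)-\mathbf R\|)$. Moreover,

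$$\|\mathrm{off}(\mathbf R_l)-\mathbf R\|\le2J\max_i\mathbf R_{ii}+\|\mathbf R_l-\mathbf R\|_F .$$

The matrix $\mathbf R_l-\mathbf R$ is a sum over $n$ of independent centered matrices of Frobenius norm at most $2J\|\mathbf B\mathbf e_n\|^2$. A last use of (2), now with respect to the labels, completes the proof. □

We next pass from the moments to $\eta$. Let $\mathbf H=[m_{i+j}]_{i,j=0}^J$ and $\hat{\mathbf H}=[\hat m_{i+j}]_{i,j=0}^J$. Let $\hat{\mathbf H}_+$ be obtained by setting the negative eigenvalues of $\hat{\mathbf H}$ to zero. For $\tau>0$, our estimator is

$$\hat\eta=1-\frac1{[(\hat{\mathbf H}_++\tau\mathbf I)^{-1}]_{00}}. \tag{4}$$

**Lemma 2.** *With $\rho=\|\hat{\mathbf H}-\mathbf H\|_F$, we have $|\hat\eta-\eta|\le4(1+L)^{2K}\Delta^{-2}(\tau+\rho^2/\tau)$.*

*Proof.* Put $\mathbf H_\tau=\hat{\mathbf H}_++\tau\mathbf I$ and $\mathbf E=\mathbf H_\tau-\mathbf H$. Since $\mathbf H\succeq0$ and $\hat{\mathbf H}_+$ is the Frobenius projection of $\hat{\mathbf H}$ on the positive semidefinite cone, $\|\mathbf E\|\le\tau+\rho$.

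Let $\mathbf q\in\mathbb R^{J+1}$ contain the coefficients of $q(x)=\prod_k(1-x/\lambda_k)$. Then $q_0=1$ and $\|\mathbf q\|\le(1+L)^K/\Delta$. The entry $(\mathbf H\mathbf q)_i=\int x^iq\,d\nu$ equals $1-\eta$ for $i=0$ and vanishes otherwise.

Now $1-\hat\eta$ is the minimum, over the vectors $\mathbf f$ with $f_0=0$, of

$$(\mathbf q+\mathbf f)^T\mathbf H_\tau(\mathbf q+\mathbf f)=1-\eta+\mathbf q^T\mathbf E\mathbf q+2\mathbf f^T\mathbf E\mathbf q+\mathbf f^T\mathbf H_\tau\mathbf f .$$

As $\mathbf H_\tau\succeq\tau\mathbf I$, the minimum of the sum of the last two terms lies in $[-\|\mathbf E\mathbf q\|^2/\tau,0]$. Thus $|\hat\eta-\eta|\le(\|\mathbf E\|+\|\mathbf E\|^2/\tau)\|\mathbf q\|^2$, which gives the result. □

The rest of this section prepares the lower bounds and the CLT. We assume (G) and, by scaling and unitary invariance, take $\sigma=1$ and $\mathbf b=\mathbf e_1$.

For $g\in(0,\infty)^{2K}$, let $\mathbf B(g)$ have entries $\sqrt{g_{2k-1}}$ at $(k,k)$ and $\sqrt{g_{2k}}$ at $(k+1,k)$ for $k\le K$, and zeros elsewhere. Computing the left null vector of its $(K+1)\times K$ block, and using the Cauchy-Binet formula, we find

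$$\frac1{1-\eta}=\sum_{k=0}^K\prod_{i=1}^k\frac{g_{2i-1}}{g_{2i}},\qquad\Delta=\frac{g_2g_4\cdots g_{2K}}{1-\eta}. \tag{5}$$

Writing $\varpi=g_1g_2\cdots g_{2K-1}$, we deduce

$$\partial\eta/\partial g_{2K}=-\varpi/\Delta^2. \tag{6}$$

We now bidiagonalize the data. For an $M\times N$ matrix $\mathbf X$, set $\underline{\mathbf X}=\begin{bmatrix}\mathbf 0&\mathbf X\\\mathbf X^H&\mathbf 0\end{bmatrix}$. Starting from $\mathbf z_0=(\mathbf b,\mathbf 0)$, the Golub-Kahan recursion defines unit vectors $\mathbf z_t$ and a.s. positive numbers $d_t$ by

$$d_t\mathbf z_t=\mathbf P_t\underline{\mathbf\Sigma}\mathbf z_{t-1},\qquad1\le t\le2M-1. \tag{7}$$

Here $\mathbf P_t$ projects on the vectors orthogonal to $\mathbf z_0,\ldots,\mathbf z_{t-1}$, within $0\oplus\mathbb C^N$ for odd $t$ and within $\mathbb C^M\oplus0$ for even $t$. Its rank $n_t$ is $N-(t-1)/2$ or $M-t/2$, respectively. We put $c_t=n_t/N$, and denote by $\mathsf P_g$ the law of $(Nd_t^2)_t$ when $\mathbf B=\mathbf B(g)$.

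**Remark 2.** *Let $\mathbf O_1,\mathbf O_2$ be independent and Haar distributed, on the unitary matrices fixing $\mathbf b$ and on the whole unitary group respectively. The matrix $\mathbf O_1\mathbf B(g)\mathbf O_2$ has the same $\lambda_k$ and the same measure $\nu$ as $\mathbf B(g)$. Recursion (7) reduces $\mathbf\Sigma$, by rotations of this type, to the bidiagonal matrix with entries $d_t$. The observation $\mathbf O_1\mathbf B(g)\mathbf O_2+\mathbf W$ can therefore be simulated, without knowing $g$, by randomly rotating this bidiagonal matrix. Lower bounds for randomized estimators in the family $(\mathsf P_g)$ thus apply to the original problem.*

Let $\chi(n,a)$ be the law of $\|\mathbf x+\boldsymbol\xi\|^2$, where $\boldsymbol\xi$ is standard Gaussian in $\mathbb C^n$ and $\|\mathbf x\|^2=a$.

**Lemma 3.** *We have $\mathrm{KL}(\chi(n,a)\,\|\,\chi(n,a'))\le(a-a')^2/n$. The Fisher information of $\chi(n,a)$ with respect to $a$ is at most $1/n$.*

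*Proof.* The law $\chi(n,a)$ is a Gamma law whose shape is $n$ plus a Poisson variable of mean $a$. Thus $\chi(n,a+\delta)$ and $\chi(n,a)$ are mixtures, with the same weights, of $\chi(m,\delta)$ and $\chi(m,0)$ over $m\ge n$. By joint convexity of KL, it suffices to compare these two laws.

Their likelihood ratio is $e^{-\delta}F(\delta x)$, with

$$F(y)=\sum_{j\ge0}\frac{y^j}{j!\,m(m+1)\cdots(m+j-1)}.$$

Comparing coefficients gives $F'\le F/m$, $F''\le F/(m(m+1))$ and $mF'=F-yF''$. Integrating the resulting bounds on $F'/F$, we obtain

$$\frac ym-\frac{y^2}{2m^2(m+1)}\le\log F(y)\le\frac ym .$$

The mean of $\chi(m,\delta)$ is $m+\delta$ and the second moment of $\chi(m,0)$ is $m(m+1)$. It follows that

$$\mathrm{KL}(\chi(m,\delta)\|\chi(m,0))\le\frac{\delta^2}m,\qquad\mathrm{KL}(\chi(m,0)\|\chi(m,\delta))\le\frac{\delta^2}{2m}.$$

This proves the first claim. It also gives $\mathbb E(\Lambda-1-\log\Lambda)\le\delta^2/(2n)$ under $\chi(n,a)$, where $\Lambda$ is the likelihood ratio of $\chi(n,a+\delta)$ to $\chi(n,a)$. Dividing by $\delta^2$ and applying Fatou's lemma as $\delta\downarrow0$ proves the second claim. □

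Let $\mathbf T$ be the symmetric matrix indexed by $0,\ldots,2K$ whose only nonzero entries are $T_{s-1,s}=T_{s,s-1}=\sqrt{g_s}$. Put $t_0=2\lceil\log N\rceil$, and take $N$ so large that $t_0\ge2K$ and $c_t\ge c_*/2$ for $t\le t_0+2$. Starting from $\mathbf r_0=(1,0,\ldots,0)^T$, define for $1\le t\le t_0$

$$\mathbf C_t=\mathbf I-\sum_{s<t}\mathbf r_s\mathbf r_s^T,\qquad k_t=\mathbf r_{t-1}^T\mathbf T\mathbf C_t\mathbf T\mathbf r_{t-1},\qquad\mathbf r_t=\frac{\mathbf C_t\mathbf T\mathbf r_{t-1}}{\sqrt{c_t+k_t}}. \tag{8}$$

By the Cauchy-Schwarz inequality, $\mathbf C_t\succeq0$ implies $\mathbf C_{t+1}\succeq0$. Hence $k_t\ge0$ for positive $g$. We write $\bar g=\max_s|g_s|$.

**Lemma 4.** *For $t\le2K$, there is a function $f_t$ such that*

$$k_t=g_t\prod_{s=1}^{t-1}\frac{g_s}{c_s+k_s}+f_t(g_1,\ldots,g_{t-1}). \tag{9}$$

*Let $\beta=8/\sqrt{c_*}$. When $\bar g$ is below a small enough constant, $k_t$ extends holomorphically to complex $g$, with $|k_t|\le(\beta^2\bar g)^t$. For positive $g$ in this range, $\|\mathbf r_t\|\le2^{-t}$ and*

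$$\sum_{2K<t\le t_0}(\partial k_t/\partial g_{2K})^2\le C\bar g^2\varpi^2. \tag{10}$$

*Proof.* By induction on $t\le2K$, the vector $\mathbf r_t$ depends only on $g_1,\ldots,g_t$ and is supported on the coordinates $0,\ldots,t$. Its coordinate $t$ equals $\prod_{s\le t}(g_s/(c_s+k_s))^{1/2}$. Since $\mathbf C_t$ acts as the identity on coordinate $t$, we get (9).

Now replace $\sqrt{g_s}$ by a complex number $\gamma_s$ with $|\gamma_s|\le r\le1/(2\beta)$, so that $\|\mathbf T\|\le2r$. Suppose that $\|\mathbf r_s\|\le(\beta r)^s$ for $s<t$. Then $\|\mathbf C_t\|\le2$ and

$$|k_t|\le8r^2(\beta r)^{2t-2}=(c_*/8)(\beta r)^{2t}.$$

Hence $\mathrm{Re}(c_t+k_t)\ge c_*/4$, the principal square root is holomorphic there, and $\|\mathbf r_t\|\le(\beta r)^t$. This closes the induction. Changing the sign of one $\gamma_s$ conjugates the recursion by a diagonal sign matrix fixing $\mathbf r_0$. So $k_t$ is even in each $\gamma_s$, and is holomorphic in $g$.

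If $g_s=0$ for some $s<2K$, all the $\mathbf r_t$ are supported on the coordinates below $s$, and $\partial k_t/\partial g_{2K}=0$. On the polydisc of radius $2\bar g$, apply Cauchy's estimate in $g_{2K}$, then the Schwarz lemma in each other variable. We obtain

$$|\partial k_t/\partial g_{2K}|\le\frac{(2\beta^2\bar g)^t}{\bar g}\,\frac{\varpi}{(2\bar g)^{2K-1}}\le(2\beta^2)^t\,\bar g^{\,t-2K}\varpi .$$

Summing the squares gives (10). □

Let $\mathsf Q_g$ be the product of the laws $\chi(n_t,Nk_t)$ for $t\le t_0$ and $\chi(n_t,0)$ for $t_0<t\le2M-1$.

**Theorem 1.** *Assume (G) with $\sigma=1$. There are constants $g_*>0$ and $N_0$ such that, for positive $g$ with $\bar g\le g_*$ and $N\ge N_0$,*

$$\mathrm{TV}(\mathsf P_g,\mathsf Q_g)\le C\bar g. \tag{11}$$

*If only $g_{2K}$ varies and $\eta$ is taken as the parameter, the Fisher information of $\mathsf Q_g$ satisfies*

$$I(\eta)\le\big(1+C(\bar g^2+N^{-1})\big)\,Mc^{-2K}\Delta^4. \tag{12}$$

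*Proof.* We first describe one step of (7). Let $\mathcal F_t$ be generated by $(d_s,\mathbf z_s)_{s\le t}$. Given $\mathcal F_{t-1}$, the block of $\mathbf W$ orthogonal to $\mathbf z_0,\ldots,\mathbf z_{t-2}$ still has i.i.d. Gaussian entries. This follows by induction, because step $t$ reveals one row or column of that block, in an $\mathcal F_{t-1}$-measurable direction. In particular, $\boldsymbol\xi_t=\sqrt N\,\mathbf P_t\underline{\mathbf W}\mathbf z_{t-1}$ is conditionally standard Gaussian in the range of $\mathbf P_t$. The conditional law of $Nd_t^2$ is therefore $\chi(n_t,N\hat k_t)$, where $\hat k_t=\|\mathbf P_t\underline{\mathbf B}\mathbf z_{t-1}\|^2$.

Write $\underline{\mathbf B}=\mathbf F\mathbf T\mathbf F^H$, where the columns of $\mathbf F$ are $(\mathbf e_1,\mathbf 0),(\mathbf 0,\mathbf e_1),(\mathbf e_2,\mathbf 0),\ldots,(\mathbf e_{K+1},\mathbf 0)$. Note that $\|\mathbf T\|^2\le4\bar g$. Set $\hat{\mathbf r}_t=\mathbf F^H\mathbf z_t$ and $\hat{\mathbf C}_t=\mathbf I-\sum_{s<t}\hat{\mathbf r}_s\hat{\mathbf r}_s^H$. Both have norm at most one, and

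$$\hat k_t=\hat{\mathbf r}_{t-1}^H\mathbf T\hat{\mathbf C}_t\mathbf T\hat{\mathbf r}_{t-1},\qquad d_t\hat{\mathbf r}_t=\hat{\mathbf C}_t\mathbf T\hat{\mathbf r}_{t-1}+N^{-1/2}\mathbf F^H\boldsymbol\xi_t .$$

Gaussian moment bounds give $\|\mathbf F^H\boldsymbol\xi_t\|_4\le C$ and $\|d_t^2-c_t-\hat k_t\|_4\le CN^{-1/2}$.

*The first $t_0$ coefficients.* Let $\mu=\max_{t\le t_0}\|\hat{\mathbf r}_t-\mathbf r_t\|_4$ and $\boldsymbol\delta_t=\hat{\mathbf C}_t\mathbf T\hat{\mathbf r}_{t-1}-\mathbf C_t\mathbf T\mathbf r_{t-1}$. Since $\|\hat{\mathbf C}_t-\mathbf C_t\|_4\le2(t-1)\mu$ and $\|\mathbf r_{t-1}\|\le2^{1-t}$, we have $\|\boldsymbol\delta_t\|_4\le2\|\mathbf T\|\mu$. Next,

$$\hat k_t-k_t=(\mathbf T\hat{\mathbf r}_{t-1})^H\boldsymbol\delta_t+(\hat{\mathbf r}_{t-1}-\mathbf r_{t-1})^H\mathbf T\mathbf C_t\mathbf T\mathbf r_{t-1}, \tag{13}$$

so $\|\hat k_t-k_t\|_4\le C\bar g\mu$. The number $\bar d_t=\sqrt{c_t+k_t}$ is bounded below, and $|d_t-\bar d_t|\le|d_t^2-\bar d_t^2|/\bar d_t$. Thus $\|d_t-\bar d_t\|_4\le C(\bar g\mu+N^{-1/2})$. The identity

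$$\bar d_t(\hat{\mathbf r}_t-\mathbf r_t)=\boldsymbol\delta_t+N^{-1/2}\mathbf F^H\boldsymbol\xi_t+(\bar d_t-d_t)\hat{\mathbf r}_t$$

then yields $\mu\le C(\sqrt{\bar g}\,\mu+N^{-1/2})$. For $g_*$ small, we conclude that $\mu\le CN^{-1/2}$ and $\|\hat{\mathbf r}_t\|_4\le2^{-t}+CN^{-1/2}$.

Returning to (13) with Hölder's inequality, we get

$$\|\hat k_t-k_t\|_2\le C\bar gN^{-1/2}(2^{-t}+N^{-1/2}).$$

We now use the chain rule for $\mathrm{KL}(\mathsf P_g\|\mathsf Q_g)$. By convexity, conditioning on $\mathcal F_{t-1}$ rather than on $d_1,\ldots,d_{t-1}$ can only increase each term. By lemma 3, the first $t_0$ terms contribute at most

$$\sum_{t\le t_0}\frac{N^2}{n_t}\mathbb E(\hat k_t-k_t)^2\le C\bar g^2\sum_{t\le t_0}(4^{-t}+N^{-1})\le C\bar g^2 .$$

*The remaining coefficients.* Condition on $\mathcal F_{t_0}$. The $d_t$, $t>t_0$, are obtained by applying (7) to the unexplored block $\mathbf B'+\mathbf W'$, of size $(M-t_0/2)\times(N-t_0/2)$, starting from the left vector $\mathbf z=\mathbf z_{t_0}$. If $\mathbf B'$ were zero, their law would be the one prescribed by $\mathsf Q_g$.

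As in remark 2, their law is unchanged when $\mathbf B'$ is rotated by Haar matrices $\mathbf O_1,\mathbf O_2$, with $\mathbf O_1\mathbf z=\mathbf z$. By data processing and Jensen's inequality, their conditional divergence is at most the logarithm of the second moment of the likelihood ratio of this mixture to pure noise. A Gaussian integration shows that this bound equals

$$\log\mathbb E_{\mathbf O_1,\mathbf O_2}\exp\big(2N\,\mathrm{Re}\,\mathrm{tr}(\mathbf B'^H\mathbf O_1\mathbf B'\mathbf O_2)\big). \tag{14}$$

We use the following concentration inequality [18, Ch. 5]. If $f$ is a real function of an $n\times n$ Haar unitary matrix, $\ell$-Lipschitz in Frobenius norm, then $\mathbb Ee^{f-\mathbb Ef}\le e^{C\ell^2/n}$ with $C$ absolute. Integrating over $\mathbf O_2$, we bound (14) by $\log\mathbb E\exp(CN\|\mathbf B'^H\mathbf O_1\mathbf B'\|_F^2)$.

Write $\mathbf O_1=\mathbf z\mathbf z^H+\mathbf O'$, with $\mathbf O'$ Haar on $\mathbf z^\perp$. Then

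$$\|\mathbf B'^H\mathbf O_1\mathbf B'\|_F\le\hat k_{t_0+1}+\phi,\qquad\phi=\|\mathbf B'^H\mathbf O'\mathbf B'\|_F .$$

The function $\phi$ is $4\bar g$-Lipschitz, and $\mathbb E\phi^2\le\|\mathbf B'\|_F^4/n_{t_0+2}\le C\bar g^2/N$. Concentration gives $\mathbb E\exp(aN\phi^2/\bar g^2)\le2$ for a constant $a>0$. For $g_*$ small, Jensen's inequality then bounds (14) by $C(N\hat k_{t_0+1}^2+\bar g^2)$. Finally,

$$N\,\mathbb E\hat k_{t_0+1}^2\le N\|\mathbf T\|^4\|\hat{\mathbf r}_{t_0}\|_4^4\le C\bar g^2/N .$$

Thus $\mathrm{KL}(\mathsf P_g\|\mathsf Q_g)\le C\bar g^2$, and Pinsker's inequality gives (11).

*Fisher information.* By lemma 3, the information on $g_{2K}$ is at most $N\sum_{t\le t_0}c_t^{-1}(\partial k_t/\partial g_{2K})^2$. By (9), (10) and $k_s\ge0$, this is at most

$$N\varpi^2\Big(c_{2K}^{-1}\prod_{s<2K}c_s^{-2}+C\bar g^2\Big)\le\big(1+C(\bar g^2+N^{-1})\big)N\varpi^2c^{1-2K}.$$

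The change of parameter (6) gives (12). □

## 4. MAIN RESULTS

**Theorem 2.** *Let $J\ge K$ be fixed, and let $\hat\eta$ be given by (4).*

*(i) Under (I$_p$), for every $\tau>0$,*

$$\|\hat\eta-\eta\|_{p/2}\le\frac C{\Delta^2}\Big(\tau+\frac{N^{-1}+\kappa^2}\tau\Big).$$

*In particular, if $\kappa=O(N^{-1/2})$ and $\tau=N^{-1/2}$, then*

$$\|\hat\eta-\eta\|_{p/2}=O\Big(\frac1{\sqrt N\,(\lambda_1\cdots\lambda_K)^2}\Big). \tag{15}$$

*(ii) Under (G), compute $\hat\eta$ with $\tau=N^{-1/2}$ from $\mathbf O_1\mathbf\Sigma\mathbf O_2$ and $\mathbf O_1\mathbf b$, where $\mathbf O_1,\mathbf O_2$ are Haar on the full unitary groups and independent of each other and of everything else. Then (15) holds for every $p\ge2$, uniformly in $\mathbf B$ and $\mathbf b$, with no condition on $\kappa$.*

*Proof.* Part (i) follows from lemmas 1 and 2, since $\|\rho^2\|_{p/2}=\|\rho\|_p^2$.

In part (ii), the rotations preserve $\eta$, the $\lambda_k$ and the law of the noise. For an $n\times n$ Haar matrix $\mathbf O$ and unit vectors $\mathbf x,\mathbf y$, the Beta variable $|\mathbf x^H\mathbf O\mathbf y|^2$ has $L^p$ norm at most $C/n$. After rotation, each $\mathbf R_{ii}$ and each $\|\mathbf B\mathbf e_n\|^2$ therefore has $L^p$ norm at most $C/N$. Hence

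$$\|\kappa\|_p\le C(N^{1/p-1}+N^{-1/2})\le CN^{-1/2}.$$

It remains to apply (i) conditionally on the rotations. □

**Remark 3.** *When (15) holds, $\hat\eta-\eta\to0$ in probability under (1). By the Borel-Cantelli lemma, the convergence is almost sure if $\sum_N(N\Delta^4)^{-p/4}<\infty$. Under (G), it is enough that $N\Delta^4\ge N^\delta$ for some $\delta>0$. This covers all the situations of [3, Th. 4], as well as eigenvalues that are repeated, at the separation threshold, or below it. The estimator uses neither $\sigma$ nor the exact value of $K$.*

We apply the method to the steering vectors $\mathbf a(\theta)=M^{-1/2}[\exp(-\mathbf iD\ell\sin\theta)]_{\ell=0}^{M-1}$, with $0<D\le\pi$. Suppose that the angles $\theta_k$ are fixed and lie in disjoint compact intervals $\mathcal I_k\subset(-\pi/2,\pi/2)$. Let $\eta(\theta)$ and $\hat\eta(\theta)$ correspond to $\mathbf b=\mathbf a(\theta)$, with $\tau=N^{-1/2}$ and the same labels for all $\theta$. Let $\hat\theta_k$ maximize $\hat\eta$ on $\mathcal I_k$.

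**Corollary 1.** *Assume (I$_p$) with $p>8$, $\sup_NN^{-1}\sum_n\|\mathbf s_n\|^4<\infty$ and $\liminf\lambda_K>0$. Then, almost surely, $\sup_\theta|\hat\eta(\theta)-\eta(\theta)|\to0$ and $N(\hat\theta_k-\theta_k)\to0$.*

*Proof.* Each $\hat m_j-m_j$ is a trigonometric polynomial of degree less than $M$ in $D\sin\theta$. By Bernstein's inequality, its maximum modulus is at most twice its maximum modulus on a regular grid of $7M$ points of the circle. Lemma 1 gives $\|\sup_\theta\rho\|_p=O(N^{1/p-1/2})$. By lemma 2 and Markov's inequality, $\mathbb P(\sup_\theta|\hat\eta-\eta|>\epsilon)=O(N^{1-p/4})$, which is summable. This proves the first claim.

Since $\eta(\theta_k)=1$, we deduce $\eta(\hat\theta_k)\to1$. Moreover $\mathbf A^H\mathbf A\to\mathbf I$, and $\mathbf a(\theta)^H\mathbf a(\theta_l)\to0$ uniformly on $\mathcal I_k$ for $l\ne k$. Hence $|\mathbf a(\hat\theta_k)^H\mathbf a(\theta_k)|\to1$. This quantity equals $|\sin(Mx/2)/(M\sin(x/2))|$ with $x=D(\sin\hat\theta_k-\sin\theta_k)$, which forces $Mx\to0$. □

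We now show that the rate (15) cannot be improved in white Gaussian noise. Given $\ell_1\ge\cdots\ge\ell_K>0$ with $6K^2\ell_1\le L$, possibly depending on $N$, let $\mathcal B(\ell)$ be the set of rank $K$ matrices such that $\ell_k\le\lambda_k\le6K^2\ell_k$ for all $k$.

**Theorem 3.** *Assume (G). There are constants $a>0$ and $N_0$ such that, for $N\ge N_0$, every $\ell$, every unit vector $\mathbf b$ and every possibly randomized estimator $\check\eta$, which may use $K$, $\sigma$ and $\ell$,*

$$\sup_{\mathbf B\in\mathcal B(\ell)}\mathbb P\Big(|\check\eta-\eta|\ge a\min\Big\{1,\frac1{\sqrt N(\ell_1\cdots\ell_K)^2}\Big\}\Big)\ge\frac14 .$$

*Consequently, $\eta$ can be estimated consistently, uniformly over $\mathcal B(\ell)$, if and only if $N(\ell_1\cdots\ell_K)^4\to\infty$.*

*Proof.* Take $\sigma=1$ and $\mathbf b=\mathbf e_1$, and denote by $\epsilon$ the minimum in the statement.

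Suppose first that $\ell_1\le\ell_*$, a small constant. Set $g_{2k-1}=g_{2k}=K^2\ell_k$, except that $g_{2K}$ ranges over $[K^2\ell_K,2K^2\ell_K]$. The nonzero block of $\mathbf B(g)$ is the product of a bidiagonal matrix with $\mathrm{diag}(K\sqrt{\ell_k})$. The nonzero entries of the first factor equal one, except the last, which lies in $[1,\sqrt2]$. Its norm is at most $\sqrt6$, and the inverse of its top square block has norm at most $K$. Hence $\mathbf B(g)\in\mathcal B(\ell)$.

By (5), $1-\eta$ ranges over $[1/(K+1),1/(K+1/2)]$. For small $a$, we can choose $g,g'$ on this segment whose values of $\eta$ differ by $2a\epsilon$. The Cauchy-Schwarz inequality and (12) give

$$\mathrm{TV}(\mathsf Q_g,\mathsf Q_{g'})\le\frac12\int\sqrt{I(\eta)}\,d\eta\le Ca .$$

By (11), $\mathrm{TV}(\mathsf P_g,\mathsf P_{g'})\le C(a+\ell_*)\le1/2$. No estimate can be at distance less than $a\epsilon$ from both values of $\eta$. One of the two error probabilities is therefore at least $1/4$, and remark 2 concludes this case.

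Suppose next that $K'$ of the $\ell_k$ exceed $\ell_*$, with $0<K'<K$. Place their square roots in a fixed diagonal block on the last $K'$ rows and columns, and use the previous construction in the complementary block. All entries outside the latter are independent of it and have the same law under both hypotheses. Its aspect ratio lies in $[c_*/2,1]$ and its normalized noise power in $[1/2,1]$, so a single $\ell_*$ works for all $K'$. The $K'$ omitted factors lie in $[\ell_*,L]$ and only affect $a$.

Finally, suppose that all the $\ell_k$ exceed $\ell_*$. Take for the nonzero columns of $\mathbf B$ the vectors $\sqrt{\ell_1}(\cos\varphi\,\mathbf e_1+\sin\varphi\,\mathbf e_{K+1})$ and $\sqrt{\ell_k}\mathbf e_k$, $2\le k\le K$. Then $\eta=\cos^2\varphi$. The laws of $\mathbf\Sigma$ for $\varphi=\pi/4$ and $\varphi=\pi/4+a'N^{-1/2}$ have divergence at most $La'^2$. For small $a'$, the same two-point argument applies.

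The last assertion follows from this bound and theorem 2 (ii). □

The bidiagonal form also provides an estimator with the best constant. Assume that $K$ and $\sigma$ are known, and run $2K$ steps of (7) on $\mathbf\Sigma/\sigma$. Solve

$$k_t(\tilde g)=d_t^2-c_t,\qquad t=1,\ldots,2K .$$

By (9), each equation is linear in the new unknown $\tilde g_t$. Define $\tilde\eta$ by substituting $\tilde g$ in the first formula of (5), and put $\tilde\eta=0$ if some $\tilde g_t\le0$.

**Theorem 4** (CLT and efficiency)**.** *Assume (G). Let $\varepsilon=\varepsilon_N\to0$ with $N\varepsilon^{4K}\to\infty$. Suppose that the ratios $\lambda_k/\varepsilon$ have distinct, positive, finite limits, and that the weights $|\mathbf b^H\mathbf u_k|^2$ have positive limits whose sum is less than one. Then*

$$\frac{\tilde\eta-\eta}{v_N}\xrightarrow[N\to\infty]{\mathcal L}\mathcal N(0,1),\qquad v_N=\frac1{\sqrt M}\prod_{k=1}^K\Big(\frac{\sigma^2\sqrt c}{\lambda_k}\Big)^2 .$$

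*For $\delta>0$, let $\mathcal V_\delta$ be the set of rank $K$ matrices whose ratios and weights are within $\delta$ of those of $\mathbf B$. Every sequence of estimators $\check\eta$ satisfies*

$$\lim_{H\to\infty}\liminf_{N\to\infty}\sup_{\mathbf B'\in\mathcal V_\delta}\mathbb E_{\mathbf B'}\min\Big\{\frac{(\check\eta-\eta(\mathbf B'))^2}{v_N^2},H\Big\}\ge1 .$$

*Proof.* Take $\sigma=1$. For large $N$, the measure $\nu$ has exactly $K+1$ atoms, one of them at zero. Recursion (7) applied to $\mathbf B$ then produces $2K$ positive coefficients, and reduces $(\mathbf B,\mathbf b)$ unitarily to $(\mathbf B(g),\mathbf e_1)$. These coefficients depend continuously on the eigenvalues and weights, and $g$ scales like the eigenvalues. Hence $g=\varepsilon h$, where $h$ converges in $(0,\infty)^{2K}$.

By (11), it is enough to prove the CLT under $\mathsf Q_g$. As $k_t\to0$, the variables

$$\zeta_t=\sqrt{N/c_t}\,(d_t^2-c_t-k_t(g)),\qquad t\le2K,$$

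are then asymptotically standard Gaussian. By (9),

$$\varepsilon^{-t}k_t(\varepsilon h)=h_t\,\alpha_t(h_1,\ldots,h_{t-1})+\psi_t(h_1,\ldots,h_{t-1}).$$

By lemma 4, the left side is holomorphic and bounded uniformly in large $N$ on any fixed polydisc. So $\alpha_t$ and $\psi_t$ are uniformly Lipschitz near the limit of $h$. By (9), $\alpha_t$ is also bounded away from zero there.

Put $\tilde h=\tilde g/\varepsilon$. The equation defining $\tilde h_t$ perturbs the value of the last display by $\sqrt{c_t/N}\,\varepsilon^{-t}\zeta_t$. Induction on $t$ shows that $\tilde h$ is positive with probability tending to one, and that $\tilde h_t-h_t=O_{\mathbb P}(N^{-1/2}\varepsilon^{-t})$. Since $v_N$ is of order $N^{-1/2}\varepsilon^{-2K}$, these errors are $o_{\mathbb P}(v_N)$ for $t<2K$. For $t=2K$, the coefficient of $g_{2K}$ in (9) is $(1+o(1))\varpi c^{1-K}$, and therefore

$$\tilde g_{2K}-g_{2K}=\frac{c^{K-1/2}}{\varpi\sqrt N}\,(\zeta_{2K}+o_{\mathbb P}(1)).$$

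By (5), $\eta$ is a smooth function of $h$ alone. A Taylor expansion and (6) give $\tilde\eta-\eta=-v_N(\zeta_{2K}+o_{\mathbb P}(1))$, which proves the CLT.

For the lower bound, fix $S>0$ and vary $g_{2K}$ so that $\eta$ becomes $\eta+sv_N$, with $|s|\le S$. Since $v_N\to0$, this changes $h$ by $o(1)$. The resulting matrices and their rotations as in remark 2 thus belong to $\mathcal V_\delta$ for large $N$. By (12), the Fisher information of $\mathsf Q_g$ for $s$ is at most $1+o(1)$, uniformly in $s$.

The van Trees inequality [19] bounds the Bayes mean square error from below by $(\int I\,w+\int w'^2/w)^{-1}$. Here $I$ is the Fisher information and $w$ is any smooth prior density vanishing at the endpoints. For $w(s)=S^{-1}\cos^2(\pi s/2S)$, we obtain the lower bound $(1+\pi^2/S^2+o(1))^{-1}$.

Apply it to $(\check\eta-\eta)/v_N$ clipped to $[-S,S]$. The squared error of this estimator of $s$ is at most the loss in the statement with $H=4S^2$. As it is bounded, (11) allows us to replace $\mathsf Q_g$ by $\mathsf P_g$ at a cost $o(1)$. We conclude by remark 2, letting $S\to\infty$. □

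## 5. DISCUSSION

In white Gaussian noise, theorems 2 and 3 show that the difficulty of estimating $\eta$ is governed by the product of the signal eigenvalues. If one eigenvalue is weak and the others are of order one, the weak one must dominate $N^{-1/4}$. If all $K$ are comparable, they must dominate $N^{-1/(4K)}$. The proof explains the exponent: changing $g_{2K}$ changes $\eta$, but first affects the recursion (8) at step $2K$. The classical level $\sigma^2\sqrt c$ remains visible in theorem 4, where each eigenvalue multiplies the optimal variance by $(\sigma^2\sqrt c/\lambda_k)^4$.

The lower bounds concern a given vector $\mathbf b$ and an unstructured signal matrix, which is the setting of [3, Th. 4]. They do not limit parametric methods that use the whole array manifold. Likewise, theorem 4 describes the fluctuations of the estimate of $\eta$, and not those of the angles.

As for complexity, (4) costs $O(MN)$ operations per vector $\mathbf b$ and one eigendecomposition of size $J+1$, apart from the rotations of theorem 2 (ii). The estimator $\tilde\eta$ needs $2K$ products by $\mathbf\Sigma$ or $\mathbf\Sigma^H$. Neither requires an SVD of the data. The constant in theorem 2 grows quickly with $J$, and we make no claim about the relative performance of (4) and spike MUSIC for small arrays with well separated eigenvalues.
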